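\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Man}{\mathcal{M}}
\newcommand{\Hyp}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Sec}{\operatorname{Sec}}
\newcommand{\B}{\overline B}
\newcommand{\Qb}{\overline Q_p}
\newcommand{\Fm}{\mathcal F^{\mathrm m}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{#1,#2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
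\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Blessing of Curvature Survives Sums and Maxima:\\
Black-Box Optimization beyond Horospherical Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic black-box optimization on Hadamard manifolds for the
functions generated from horospherically (\(h\)-)convex ones by sums and
maxima. This class contains the objectives of Fr\'echet means, medians and
Busemann barycenters, and every monotone convex function of distances. Its
sublevel sets need not have supporting horoballs, and the oracle does not
reveal the summands.

We show that pinched negative curvature still makes this class easy. Let
\(1/\kappa\) be the curvature scale and \(R\) the initial radius. A new
subgradient method localizes the minimizer of a nonsmooth strongly convex
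instance to radius \(\rho\) with
\(\widetilde O(\kappa R+(\kappa\rho)^{-2})\) queries. The bound is
independent of the dimension and polylogarithmic in the condition number.
From it we determine, up to logarithms, the complexity of the class on
high-dimensional hyperbolic space at every order of smoothness. If the
\(p\)-th derivative is \(L_p\)-Lipschitz, accuracy \(\eps\) costs
\[
 \widetilde\Theta_p\Bigl(\kappa R+
 \bigl(L_p/(\kappa^{p+1}\eps)\bigr)^{1/(2p+1)}\Bigr)
\]
queries. Under \(\mu\)-strong convexity the second term becomes
\((L_p/(\mu\kappa^{p-1}))^{1/(2p)}\). Thus the curvature penalty, which is
multiplicative for Lipschitz geodesically convex functions, is additive for
this class, and every exponent is smaller than the optimal Euclidean one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Negative curvature affects convex optimization in two opposite ways. For
geodesically (\(g\)-)convex functions it is a cost. On hyperbolic space of
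curvature \(-\kappa^2\), the Euclidean complexity of Lipschitz optimization
within a large radius \(R\) is multiplied by \(\kappa R\)
\citep{Criscitiello2026,Wu2026}. For the horospherically (\(h\)-)convex
functions of \citet{CK2025} it is a resource. Each gradient of such a
function determines a horoball containing the minimizer, and
\(O(\log\kappa R)\) horoballs locate the minimizer to within
\(O(1/\kappa)\). \citet{Han2026} showed that this localization reduces the
condition parameter of \(p\)-th-order methods, whereas the \(g\)-convex class
needs \(\widetilde\Omega_p(\kappa R)\) queries at every order. That paper
calls the two effects the blessing and the curse of curvature.

The blessing has had a narrow scope, because a sum of \(h\)-convex functions
need not be \(h\)-convex \citep[Appendix~B.3]{CK2025}. Means, medians,
barycenters and regularized objectives are all sums. The gradient of a sum
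does not determine a horoball. Large terms can cancel and leave a vector
that is almost orthogonal to the direction of the minimizer, as in the hard
\(g\)-convex instances. Existing \(h\)-convex methods for sums therefore
inspect the summands separately, and they attain the Euclidean rates. This
paper asks whether the blessing or the curse governs the problem once sums
are allowed and the objective is a black box.

\paragraph{Main Results.}
We call a function \emph{mixed horospherically convex}, or \(m\)-convex, if
at every point it is supported by a nonnegative mixture of Busemann
functions. The class is closed under sums, maxima and monotone convex
composition.

Our main result is a localization theorem for this class on every Hadamard
manifold of pinched negative curvature (Theorem~\ref{thm:loc}). From values
and arbitrary subgradients alone, the minimizer of a strongly convex instance
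is found to within \(\rho\) after
\(\widetilde O(\kappa R+(\kappa\rho)^{-2})\) queries. No smoothness is
assumed. The dimension does not appear, and neither do the number and size
of the summands. The ratio of the Lipschitz constant to the strong-convexity
parameter appears only inside a logarithm. In Euclidean space, and for
\(g\)-convex functions on hyperbolic space, a dimension-free method must pay
a power of this ratio.

Localization leads to rates faster than the Euclidean optimum
(Theorems~\ref{thm:pinched} and~\ref{thm:tight}). On hyperbolic space, after
an initial \(\widetilde O(\kappa R)\) queries, the error decays up to
logarithms as \(T^{-(2p+1)}\), in place of \(T^{-(3p+1)/2}\). This is
\(T^{-1}\) for Lipschitz objectives, \(T^{-3}\) for Lipschitz gradients and
\(T^{-5}\) for Lipschitz Hessians. Matching lower bounds show that both the
rate and the initial cost are optimal. The method also applies to manifolds
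with flats, such as the positive definite matrices, when the objective is a
monotone convex function of distances to a bounded data set
(Theorem~\ref{thm:location}).

The proof has two new ingredients. An \emph{area inequality} shows that a
negative unit subgradient points toward any segment of better points, with a
margin proportional to the area of the triangle they form with the query. An
\emph{expansion--contraction probe} uses this margin to amplify an
arbitrarily weak descent direction at a geometric rate.

\paragraph{Relation to prior work.}
For sums of \(h\)-convex functions, \citet{CK2025} obtain the Euclidean rates
from the \(h\)-subgradients of all summands and an oracle for Fr\'echet
means. Their faster hyperbolic rates, and those of \citet{Han2026}, concern a
single \(h\)-convex function. To our knowledge, the only dimension-free
guarantees available for black-box sums were those of the full \(g\)-convex
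class. After localization we call the bounded-curvature methods of
\citet{ZhangSra2016}, \citet{MRP2023} and \citet{Han2026}, which are quoted
in Appendix~\ref{app:local}. Our lower bounds adapt established packing and
smoothing arguments to the smaller class. Appendix~\ref{app:related} gives
further comparisons and the origins of the techniques.

\section{Problem formulation and oracle model}
\label{sec:problem}

\subsection{Hadamard geometry}

Let \(\Man\) be a finite-dimensional Hadamard manifold with distance \(d\).
We write \(\gamma_{a,b}:[0,1]\to\Man\) for the geodesic from \(a\) to \(b\),
\(\B(x,r)\) for a closed ball, and \(S_z\) for the unit sphere of
\(T_z\Man\). The area spanned by two tangent vectors is
\(\norm{X\wedge Y}=(\norm X^2\norm Y^2-\inner XY^2)^{1/2}\). We call \(\Man\)
\emph{pinched} if
\begin{equation}
\label{eq:pinched}
 -\Lambda^2\kappa^2\le\Sec_\Man\le-\kappa^2,
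 \qquad \kappa>0,\quad\Lambda\ge1 .
\end{equation}
Hyperbolic space \(\Hyp^n_\kappa\) has \(\Lambda=1\). The other rank-one
symmetric spaces of noncompact type have \(\Lambda=2\).

Every Hadamard manifold satisfies \citep{BH1999}
\begin{align}
 d(a,b)&\ge\norm{\Log_za-\Log_zb},\label{eq:G1}\\
 d(z,\gamma_{a,b}(t))^2&\le(1-t)d(z,a)^2+t\,d(z,b)^2-t(1-t)d(a,b)^2 .
 \label{eq:G2}
\end{align}
If \(\Sec_\Man\ge-\Lambda^2\), Hessian comparison bounds the Hessian of
\(d(\cdot,a)^2/2\) on \(\B(a,1/\Lambda)\) by \(\coth1<2\). Therefore
\begin{equation}
\label{eq:G3}
 d(\Exp_zV,a)^2\le d(z,a)^2-2\inner V{\Log_za}+2\norm V^2
 \qquad\text{if } d(z,a)+\norm V\le1/\Lambda .
\end{equation}

\subsection{Mixed horospherical convexity}

For \(u\in S_z\), the Busemann function normalized at \(z\) is
\(b_{z,u}(y)=\lim_{t\to\infty}\bigl(d(y,\Exp_z(tu))-t\bigr)\).

\begin{definition}[\(m\)-convexity]
\label{def:m}
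A Lipschitz function \(f\) on a closed ball \(U\) is \emph{\(m\)-convex} if,
for every interior point \(z\), there is a finite nonnegative Borel measure
\(\pi\) on \(S_z\) such that
\begin{equation}
\label{eq:support}
 f(y)\ge f(z)+\int_{S_z}b_{z,u}(y)\,d\pi(u)\qquad(y\in U).
\end{equation}
\end{definition}

A subgradient of \(f\) at \(z\) is a vector \(g\) with
\(f(y)\ge f(z)+\inner g{\Log_zy}\) on \(U\). By \eqref{eq:G1},
\(b_{z,u}(y)\ge-\inner u{\Log_zy}\). Hence \(-\int u\,d\pi\) is a
subgradient, and \(m\)-convex functions are \(g\)-convex. Requiring \(\pi\)
to be a multiple of a point mass gives \(h\)-convexity. In Euclidean space
all three notions coincide.

\begin{proposition}[Closure]
\label{prop:closure}
Distance functions are \(m\)-convex. If \(f_1,\dots,f_k\) are \(m\)-convex
and \(\Phi:\R^k\to\R\) is convex and nondecreasing in each argument, then
\(\Phi(f_1,\dots,f_k)\) is \(m\)-convex.
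\end{proposition}

\begin{proof}
Let \(u\in S_z\) point toward \(a\ne z\). The limit defining \(b_{z,u}\) is
nonincreasing in \(t\), so \(d(y,a)\ge d(z,a)+b_{z,u}(y)\). At \(z=a\), take
\(\pi=0\). For the composition, let \(\lambda\) be a subgradient of \(\Phi\)
at \((f_i(z))_i\). Its entries are nonnegative, and
\(\pi=\sum_i\lambda_i\pi_i\) satisfies \eqref{eq:support}.
\end{proof}

We call \(\Phi(d(\cdot,a_1),\dots,d(\cdot,a_k))\), with \(\Phi\) as above, a
\emph{location objective} with data \(a_1,\dots,a_k\). Examples are the
objectives of means, medians and enclosing balls, and the largest of several
group averages of distances.

\subsection{The optimization class and its oracle}

Fix \(x_0\in\Man\) and \(R>0\), and put \(U=\B(x_0,10R)\). For an integer
\(p\ge0\) and \(\mu\ge0\), the class \(\Fm_p(\Man;\mu,L_p,R)\) consists of the
functions \(f\) such that
\begin{itemize}
\item \(f\) is \(m\)-convex and \(\mu\)-strongly \(g\)-convex on \(U\);
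\item its minimum \(f^\star\) over \(U\) is attained at a point
\(x^\star\in\B(x_0,R)\);
\item \(\nabla^pf\) is \(L_p\)-Lipschitz on \(U\), in operator norm and under
parallel transport along geodesics.
\end{itemize}
For \(p=0\), the last condition says that \(f\) is \(L_0\)-Lipschitz. Strong
convexity gives
\begin{equation}
\label{eq:growth}
 f(x)-f^\star\ge\frac\mu2d(x,x^\star)^2 .
\end{equation}

For \(p\ge1\), a query at \(x\) returns \(f(x)\) and the covariant
derivatives of orders \(1,\dots,p\). For \(p=0\), it returns \(f(x)\) and an
arbitrary subgradient. The measure in \eqref{eq:support} is never revealed,
and no bound on its mass is assumed. Methods are deterministic and query in
\(U\). They know the manifold, the class parameters, and a Lipschitz constant
\(M\) of \(f\) on \(\B(x_0,5R)\). For \(p=0\) we take \(M=L_0\). On
hyperbolic space with \(\kappa R\ge1\), Lemma~\ref{lem:gradient} supplies
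\(M=C_pL_p\kappa^{-p}\), so no additional parameter is needed there.

\subsection{Accuracy and complexity conventions}

An \(\eps\)-solution is a point \(x\) with \(f(x)-f^\star\le\eps\). The
accuracy and condition parameters at the curvature scale are
\[
 E_p=\frac{L_p}{\kappa^{p+1}\eps},
 \qquad
 \Qb=\frac{L_p}{\mu\kappa^{p-1}} .
\]
In terms of the parameter \(Q_p=L_pR^{p-1}/\mu\) of \citet{Han2026}, we have
\(\Qb=Q_p/(\kappa R)^{p-1}\). Constants \(c_p,C_p>0\) depend only on \(p\)
and may change from line to line. A tilde hides factors polylogarithmic in
\(\Lambda\) and in the dimensionless ratios of \(\kappa,R,M,L_p,\mu,\eps\).
No hidden factor depends on the dimension.

\section{Main results}
\label{sec:results}

We first state the localization theorem and its consequences under variable
curvature, and then the matching bounds on hyperbolic space.
Table~\ref{tab:rates} compares the latter with earlier results.

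\begin{table}[t]
\centering
\caption{Dimension-free query bounds on \(\Hyp^n_\kappa\) for
\(\kappa R\ge1\) and small \(\eps\). The second row also uses a
Fr\'echet-mean oracle, and its Lipschitz bound is imposed on the summands.}
\label{tab:rates}
\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lllp{1.7in}@{}}
\toprule
Class & Oracle & Guarantee & Reference\\
\midrule
Lipschitz \(g\)-convex & subgradient &
\(\Theta(\kappa R\,(L_0R/\eps)^2)\) & \citet{Criscitiello2026,Wu2026}\\
averages of \(h\)-convex & every summand &
\(O((L_0R/\eps)^2)\) & \citet{CK2025}\\
strongly \(h\)-convex & order \(p\ge2\) &
\(\widetilde O_p(\Qb^{\,2/(3p+1)})\) & \citet{Han2026}\\
\midrule
\multicolumn{4}{@{}l}{\textbf{\textit{This work}}}\\
Lipschitz \(m\)-convex & subgradient &
\(\widetilde\Theta(\kappa R+L_0/(\kappa\eps))\) & Theorem~\ref{thm:tight}\\
smooth \(m\)-convex & order \(p\ge1\) &
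\(\widetilde\Theta_p(\kappa R+E_p^{1/(2p+1)})\) & Theorem~\ref{thm:tight}\\
smooth \(m\)-convex, \(\mu>0\) & order \(p\ge1\) &
\(\widetilde\Theta_p(\kappa R+\Qb^{\,1/(2p)})\) & Theorem~\ref{thm:tight}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Variable curvature}

\begin{theorem}[Black-box localization]
\label{thm:loc}
Let \(\Man\) satisfy \eqref{eq:pinched}. Let \(f\) be \(m\)-convex and
\(\mu\)-strongly \(g\)-convex on \(U\), with \(\mu>0\) and minimizer
\(x^\star\in\B(x_0,R)\), and let \(f\) be \(M\)-Lipschitz on \(\B(x_0,5R)\).
For every \(0<\rho\le R\), a deterministic method finds a point within
distance \(\rho\) of \(x^\star\) after
\[
 O\!\left(\Bigl(\Lambda^3\kappa R+\frac1{(\kappa\rho)^2}\Bigr)
 \log^2\!\Bigl(2+\frac M\mu\bigl(\Lambda\kappa+\rho^{-1}\bigr)\Bigr)\right)
\]
value and subgradient queries. The implied constant is absolute.
\end{theorem}

The method is explicit. It evaluates exponential maps, logarithms and
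distances, and it solves no subproblem.

\begin{theorem}[Upper bounds under pinched curvature]
\label{thm:pinched}
Let \(\Man\) satisfy \eqref{eq:pinched} and let \(\kappa R\ge1\). An
\(\eps\)-solution for \(f\in\Fm_p(\Man;\mu,L_p,R)\) can be found with
\begin{enumerate}
\item[(i)] \(\widetilde O\bigl(\Lambda^3\kappa R+L_0/(\kappa\eps)\bigr)\)
queries if \(p=0\);
\item[(ii)] \(\widetilde O_{p,\Lambda}\bigl(\kappa R+\Qb^{\,1/(2p)}\bigr)\)
queries if \(p\ge2\) and \(\mu>0\).
\end{enumerate}
\end{theorem}

For location objectives, boundedness of the data can replace the negative
upper bound on the curvature.

\begin{theorem}[Location objectives]
\label{thm:location}
Suppose that \(-\kappa^2\le\Sec_\Man\le0\). Let \(f\) be a location objective
with unknown data in \(\B(x_0,R)\) that is \(L_0\)-Lipschitz on \(U\). An
\(\eps\)-solution can be found with
\(\widetilde O\bigl((1+\kappa R)^3+L_0R/\eps\bigr)\) value and subgradient
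queries.
\end{theorem}

\subsection{Hyperbolic space}

\begin{theorem}[Minimax complexity at every order]
\label{thm:tight}
Let \(\kappa R\ge1\). The deterministic complexity of finding an
\(\eps\)-solution over \(\Fm_p(\Hyp^n_\kappa;\mu,L_p,R)\) is
\begin{enumerate}
\item[(i)] \(\widetilde\Theta_p\bigl(\kappa R+E_p^{1/(2p+1)}\bigr)\) if
\(p\ge0\), \(\mu=0\) and \(E_p\ge C_p\);
\item[(ii)] \(\widetilde\Theta_p\bigl(\kappa R+\Qb^{\,1/(2p)}\bigr)\) if
\(p\ge1\), \(\mu>0\), \(\Qb\ge C_p\kappa R\) and
\(\eps\le c_p\mu\kappa^{-2}\Qb^{\,-1/(2p)}\).
\end{enumerate}
The upper bounds hold in every dimension \(n\ge2\). The lower bounds hold
once \(n\) is at least \(C_p\) times the second term. They lose only a factor
\(\log(2+\kappa R)\), and only in the first term.
\end{theorem}

The assumption on \(\Qb\) is necessary up to its constant:
Lemma~\ref{lem:gradient} and \eqref{eq:growth} show that the class is empty
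unless \(\Qb\ge c_p\kappa R\). The exponent \(1/(2p)\) does not conflict with
the lower bound \(Q_p^{2/(3p+1)}\) of \citet[Theorem~3.3]{Han2026}, whose
instances have \(\kappa R=O(1/Q_p)\).

\section{Localization from mixed supports}
\label{sec:loc}

This section proves Theorem~\ref{thm:loc}. We rescale the metric and assume
\(-\Lambda^2\le\Sec_\Man\le0\) with \(\Lambda\ge1\). To cover
Theorem~\ref{thm:location} at the same time, we call \(f\) \emph{admissible}
in either of two cases:
\begin{enumerate}
\item[(A)] \(\Sec_\Man\le-1\) and \(f\) is \(m\)-convex on \(U\);
\item[(B)] \(\operatorname{diam}U\le1\) and \(f\) is a location objective
with data in \(U\).
\end{enumerate}
In both cases, adding a nondecreasing convex function of the distance to a
point of \(U\) preserves admissibility.

\subsection{The area inequality}

Given a subgradient \(g\) at \(z\), write
\(\sigma(y)=f(y)-f(z)-\inner g{\Log_zy}\ge0\).

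\begin{lemma}[Area inequality]
\label{lem:area}
Let \(f\) be admissible and let \(g\) be any subgradient at an interior point
\(z\) of \(U\). Let \(a,b\in U\) be at distance less than \(1/3\) from \(z\),
and put \(X=\Log_za\) and \(Y=\Log_zb\). Then
\begin{equation}
\label{eq:area}
 \norm{g\wedge Y}\,\norm{X\wedge Y}
 \le4\bigl(\norm X^2+\norm Y^2\bigr)^{1/2}\bigl(\sigma(a)+\sigma(b)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We first find a finite measure \(\pi\) on \(S_z\) for which the subgradient
\(g=-\int u\,d\pi\) satisfies
\begin{equation}
\label{eq:quad}
 \sigma(y)\ge\tfrac14q(\Log_zy)\quad\text{if }d(z,y)\le\tfrac13,
 \qquad q(V)=\int\norm{u\wedge V}^2\,d\pi(u).
\end{equation}
Put \(V=\Log_zy\) and \(s=\norm V\), and let \(\psi\) be the angle between
\(u\) and \(V\). In case (A), comparison with the hyperbolic plane gives
\[
 \cosh d(y,\Exp_z(tu))\ge\cosh t\cosh s-\cos\psi\sinh t\sinh s .
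\]
Letting \(t\to\infty\), we get
\(b_{z,u}(y)\ge\phi(s):=\log(\cosh s-\cos\psi\sinh s)\). Here \(\phi(0)=0\),
\(\phi'(0)=-\cos\psi\), and
\(\phi''=e^{-2\phi}\sin^2\psi\ge\frac12\sin^2\psi\) on \([0,1/3]\). Hence
\(b_{z,u}(y)\ge-\inner uV+\frac14\norm{u\wedge V}^2\), and
\eqref{eq:support} gives \eqref{eq:quad}.

In case (B), write \(\Log_za_i=\ell u\) with \(u\in S_z\) and \(0<\ell\le1\).
By \eqref{eq:G1},
\[
 d(y,a_i)\ge\bigl((\ell-\inner uV)^2+\norm{u\wedge V}^2\bigr)^{1/2}
 \ge\ell-\inner uV+\frac{\norm{u\wedge V}^2}{2(\ell+s)},
\]
and \(2(\ell+s)\le4\). Weight these inequalities by a subgradient of
\(\Phi\), using \(d(y,a_i)\ge0\) for data equal to \(z\). This again gives
\eqref{eq:quad}.

Let \(G\) be the mass of \(\pi\). If \(G=0\), then \(g=0\) and
\eqref{eq:area} is trivial, so assume \(G>0\). Splitting \(X\) into parts
parallel and orthogonal to \(u\) gives
\(\norm{X\wedge Y}\le\norm X\norm{u\wedge Y}+\norm Y\norm{u\wedge X}\).
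Two applications of Cauchy--Schwarz now yield
\[
 G\norm{X\wedge Y}^2\le\bigl(\norm X^2+\norm Y^2\bigr)\bigl(q(X)+q(Y)\bigr),
 \qquad
 \norm{g\wedge Y}^2\le G\,q(Y).
\]
In the product of these inequalities the unknown mass \(G\) cancels. With
\eqref{eq:quad}, this proves \eqref{eq:area} for \(g=-\int u\,d\pi\).

In particular, \eqref{eq:area} holds for the gradient at every point of
differentiability, and by continuity for limits of such gradients. For fixed
\(z,a,b\), its left side is convex in \(g\) and its right side is affine in
\(g\). It therefore holds on the convex hull of these limits. This hull is
the generalized gradient of \(f\circ\Exp_z\) at \(0\)
\citep[Theorem~2.5.1]{Clarke1983}, which contains every subgradient at \(z\).
\end{proof}

For the subgradient \(g\ne0\) returned at \(z\), put \(w(z)=-g/\norm g\).

\begin{lemma}[Margin]
\label{lem:margin}
In the setting of Lemma~\ref{lem:area}, suppose that \(\norm X\le\norm Y\),
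that \(H:=f(z)-f(b)>0\), and that \(f(a)\le f(z)+H/4\). Then \(g\ne0\) and
\[
 \inner{w(z)}{Y+jX}\ge\tfrac17\norm{X\wedge Y}\qquad(j=1,2).
\]
\end{lemma}

\begin{proof}
We have \(-\inner gY=\sigma(b)+H>0\) and \(-\inner gX\ge\sigma(a)-H/4\).
Hence
\[
 W:=-\inner g{Y+jX}\ge\sigma(a)+\sigma(b)+H/2,
 \qquad |\inner gY|\le2W .
\]
Multiply \(\norm g\norm Y\le|\inner gY|+\norm{g\wedge Y}\) by
\(\norm{X\wedge Y}/\norm Y\), which is at most \(1/3\), and apply
\eqref{eq:area}. The result is
\(\norm g\norm{X\wedge Y}\le(2/3+4\sqrt2)W\le7W\).
\end{proof}

\subsection{The expansion--contraction probe}

Suppose that an unknown point \(y\) at distance \(r\) from \(x\) has a
smaller value than \(x\). The slope from \(x\) to \(y\) may be tiny compared
with \(M\). Algorithm~\ref{alg:probe} recovers a fixed fraction of the
decrease, at a cost logarithmic in this ratio. Its first phase moves away
from \(x\) at a geometric rate, while subgradient steps keep the iterate
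closer to \(y\) than \(x\) is. Its second phase converges to the segment from
\(x\) to \(y\).

Fix \(\tau=10^{-4}\). We have not optimized the numerical constants. Every
point visited by the probe is queried, including \(x\) and the last iterate.
If a subgradient vanishes, or if a step would leave \(\B(x,r)\), the probe
skips to its last line.

\begin{algorithm}[H]
\caption{\(\operatorname{Probe}(x,r,\eta)\)}
\label{alg:probe}
\begin{algorithmic}
\Require Point \(x\), radius \(0<r\le1/(4\Lambda)\), slope parameter
\(0<\eta\le1\)
\State \(\theta\gets r/200\),
\(J\gets\lceil2\tau^{-3}r^{-2}\log(1/(\tau\eta))\rceil\)
\State \(z\gets\Exp_x\bigl(\eta r\,w(x)/100\bigr)\)
\While{\(d(z,x)<r/50\), for at most \(J\) rounds} \Comment{expansion}
 \State \(z\gets\Exp_z\bigl(\theta\,d(z,x)\,w(z)-\theta^2\Log_zx\bigr)\)
\EndWhile
\For{\(k=0,\dots,J-1\)} \Comment{contraction}
 \State \(z\gets\Exp_z\bigl(\delta_kw(z)\bigr)\), where
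 \(\delta_k=\tau^2r^2(1-\tau^3r^2)^{k/2}\)
\EndFor
\State \textbf{return} a visited point of least value
\end{algorithmic}
\end{algorithm}

\begin{proposition}[One probe]
\label{prop:probe}
Let \(f\) be admissible and \(M\)-Lipschitz on a neighborhood of \(\B(x,r)\)
contained in \(U\). Algorithm~\ref{alg:probe} makes
\(O(r^{-2}\log(2/\eta))\) queries and returns \(x^+\in\B(x,r)\) with
\(f(x^+)\le f(x)\). If there is a point \(y\) with
\[
 d(x,y)=r,\qquad f(y)\le f(x)-D,\qquad D\ge\eta Mr,
\]
then \(f(x^+)\le f(x)-\tau D\).
\end{proposition}

\begin{proof}
Only the last claim needs proof. Suppose, for a contradiction, that
\begin{equation}
\label{eq:fail}
 f(z)>f(x)-\tau D\qquad\text{at every visited point }z .
\end{equation}
Then \(f(z)>f(y)\), so no subgradient vanishes. The estimates below show
inductively that all iterates lie within \(r/20\) of \(x\) and within \(r\)
of \(y\). Thus the probe does not stop early, and the distance conditions in
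\eqref{eq:G3} and Lemma~\ref{lem:margin} hold wherever we use them.

\paragraph{Expansion.}
Define
\[
 P(z)=r^2-d(z,y)^2-2d(z,x)^2 .
\]
The subgradient inequality at \(x\) gives
\(\inner{w(x)}{\Log_xy}\ge D/M\ge\eta r\). By \eqref{eq:G3}, the first step,
of length \(\delta=\eta r/100\), reaches a point with
\(P\ge2\delta\eta r-4\delta^2\ge\eta^2r^2/100\).

Now let \(P(z)>0\) and \(s:=d(z,x)<r/50\). Put \(X=\Log_zx\), \(Y=\Log_zy\)
and \(S=-\inner XY\). Then \(0.98r\le\norm Y\le r\). Applying \eqref{eq:G3}
to the step from \(z\) to \(x\) gives \(r^2\le\norm Y^2+2S+2s^2\), that is,
\begin{equation}
\label{eq:S}
 S\ge P(z)/2>0 .
\end{equation}
By \eqref{eq:fail}, \(f(z)-f(y)>(1-\tau)D\) and \(f(x)-f(z)<\tau D\). So
Lemma~\ref{lem:margin} applies with \(a=x\) and \(b=y\). The next iterate is
\(z^+=\Exp_zV\), where \(V=\theta s\,w(z)-\theta^2X\) and
\(6\norm V^2\le7\theta^2s^2\). Using \eqref{eq:G3} for both distances in
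\(P\), we obtain
\begin{align*}
 P(z^+)&\ge P(z)+2\inner V{Y+2X}-6\norm V^2\\
 &\ge P(z)+\theta^2S+
 \Bigl[\theta^2S+\tfrac27\theta s\norm{X\wedge Y}-11\theta^2s^2\Bigr].
\end{align*}
Since \(S^2+\norm{X\wedge Y}^2=s^2\norm Y^2\), either
\(S\ge sr/2\ge25s^2\) or \(\norm{X\wedge Y}\ge sr/2=100\theta s\). In both
cases the bracket is nonnegative. With \eqref{eq:S},
\[
 P(z^+)\ge(1+\theta^2/2)P(z).
\]
As \(P\le r^2\) and \((1+\theta^2/2)^J>100/\eta^2\), the loop ends before
its \(J\) rounds are used. A step multiplies \(d(z,x)\) by at most
\(1+\theta+\theta^2\). The last expansion iterate therefore has
\(r/50\le d(z,x)\le r/49\). Since its potential is positive,
\begin{equation}
\label{eq:exit}
 d(z,y)^2\le(1-8\tau)r^2 .
\end{equation}

\paragraph{Contraction.}
Let \(a=\gamma_{x,y}(\tau)\) and \(\ell=d(a,y)=(1-\tau)r\). For an iterate
\(z\) of the second phase, now put
\[
 X=\Log_za,\quad Y=\Log_zy,\quad
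 \alpha=\norm X,\quad\beta=\norm Y,\quad
 \Gamma=\alpha+\beta-\ell\ge0 .
\]
Convexity and \eqref{eq:fail} give \(f(a)<f(z)\) and \(f(y)<f(z)\). Hence
\(\inner{w(z)}X\ge0\) and \(\inner{w(z)}Y\ge0\). By \eqref{eq:G3}, step \(k\)
increases each of \(\alpha^2\) and \(\beta^2\) by at most \(2\delta_k^2\),
and \(\sum_k\delta_k^2\le\tau r^2\). Initially \(\alpha\le r/49+\tau r\) and
\eqref{eq:exit} holds. Throughout the phase, then, \(\alpha\le r/30\) and
\(\beta\le(1-3\tau)r\). Together with \(\alpha+\beta\ge\ell\), this gives
\begin{equation}
\label{eq:box}
 2\tau r\le\alpha\le r/30,\qquad0.9r\le\beta\le\ell .
\end{equation}

We next bound the area from below in terms of \(\Gamma\). Let \(\psi\) be the
angle between \(X\) and \(Y\). From \eqref{eq:G3},
\(\ell^2\le\beta^2-2\alpha\beta\cos\psi+2\alpha^2\), so
\(\cos\psi\le\alpha/\beta\le1/2\). From \eqref{eq:G1},
\[
 \Gamma\le\alpha+\beta-\norm{X-Y}
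 =\frac{2\alpha\beta(1+\cos\psi)}{\alpha+\beta+\norm{X-Y}}
 \le2\alpha(1+\cos\psi)\le4\alpha\sin^2\psi .
\]
Thus
\(\norm{X\wedge Y}^2\ge\alpha\beta^2\Gamma/4\ge0.4\,\tau r^3\Gamma\), and
Lemma~\ref{lem:margin} gives
\[
 \inner{w(z)}{X+Y}\ge2\tau r\sqrt{r\Gamma}.
\]
By \eqref{eq:G3} and concavity of the square root, step \(k\) replaces
\(\alpha\) by at most
\(\alpha+(\delta_k^2-\delta_k\inner{w(z)}X)/\alpha\), and similarly for
\(\beta\). Both inner products are nonnegative, so \eqref{eq:box} yields
\[
 \Gamma_{k+1}\le\Gamma_k-2\tau\delta_k\sqrt{r\Gamma_k}
 +\frac{\delta_k^2}{\tau r}.
\]
Put \(A_k=r(1-\tau^3r^2)^k\), so that \(\delta_k=\tau^2r\sqrt{rA_k}\). We
have \(\Gamma_0\le A_0\). If \(\Gamma_k\le A_k\), then
\(\sqrt{A_k\Gamma_k}\ge\Gamma_k\), and
\[
 \Gamma_{k+1}\le(1-2\tau^3r^2)\Gamma_k+\tau^3r^2A_k\le A_{k+1}.
\]
By the choice of \(J\), the last iterate \(z\) has
\(\Gamma\le A_J\le\tau^2\eta^2r\).

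Finally, let \(z'=\gamma_{a,y}(\alpha/(\alpha+\beta))\). By \eqref{eq:G2},
\[
 d(z,z')^2\le\alpha\beta\Bigl(1-\frac{\ell^2}{(\alpha+\beta)^2}\Bigr)
 \le2\alpha\Gamma\le(\tau\eta r)^2 .
\]
Also \(d(a,z')\ge\alpha/2\ge\tau r\), so \(z'=\gamma_{x,y}(t)\) for some
\(t\ge2\tau\). Convexity and the Lipschitz bound give
\(f(z)\le f(x)-2\tau D+M\tau\eta r\le f(x)-\tau D\). This contradicts
\eqref{eq:fail}.
\end{proof}

\subsection{Stages and proof of the localization theorem}

\begin{proposition}[Normalized localization]
\label{prop:loc}
Let \(f\) be admissible and \(M\)-Lipschitz on \(\B(x_0,5R)\). Suppose that
\eqref{eq:growth} holds with \(\mu>0\) and \(x^\star\in\B(x_0,R)\). For
\(0<\rho\le R\), a point within \(\rho\) of \(x^\star\) can be found with
\(O((\Lambda^3R+\rho^{-2})\mathcal L^2)\) queries, where
\(\mathcal L=\log(2+M(\Lambda+\rho^{-1})/\mu)\).
\end{proposition}

\begin{proof}
Evaluating \eqref{eq:growth} at distance \(R\) from \(x^\star\) shows that
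\(\mu R\le2M\). A \emph{stage} receives a center \(c\) and a radius
\(s\le R\) with \(d(c,x^\star)\le s\). It sets
\[
 r=\min\Bigl\{\frac s6,\frac1{4\Lambda}\Bigr\},\qquad
 \eta=\frac{\mu r^2}{8Ms},\qquad
 N=\Bigl\lceil\frac{2s}{\tau r}\log\frac1\eta\Bigr\rceil .
\]
Let \(\Pi\) be the metric projection onto \(\B(c,s)\), and put
\(\widetilde f=f+M\max\{0,d(\cdot,c)-s\}\). This function is admissible and
\(2M\)-Lipschitz on \(\B(x_0,5R)\), and one query to \(f\) answers a query to
\(\widetilde f\). On that ball, \(f(\Pi z)\le\widetilde f(z)\). Starting from
\(y_0=c\), compute
\[
 y_{k+1}=\Pi\bigl(\operatorname{Probe}(y_k,r,\eta)\bigr),
 \qquad0\le k<2N,
\]
where the probe is run on \(\widetilde f\). All queries lie in
\(\B(c,s+r)\subset\B(x_0,4R)\). The gaps \(\Delta_k=f(y_k)-f^\star\) are
nonincreasing, and \(\Delta_0\le Ms\).

Call \(k\) \emph{far} if \(d(y_k,x^\star)\ge r\). For a far index,
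\(\Delta_k\ge\mu r^2/2\). Since \(d(y_k,x^\star)\le2s\), the point at
distance \(r\) from \(y_k\) toward \(x^\star\) improves on \(y_k\) by at least
\[
 D=\frac{r\Delta_k}{2s}\ge\eta\,(2M)\,r .
\]
That point lies in \(\B(c,s)\), where \(\widetilde f=f\).
Proposition~\ref{prop:probe} gives
\(\Delta_{k+1}\le(1-\tau r/(2s))\Delta_k\). Consequently, at most
\(1+\frac{2s}{\tau r}\log\frac{2Ms}{\mu r^2}\le N\) of the indices
\(0,\dots,2N\) are far.

The stage returns an iterate \(y_k\) such that \(d(y_k,y_j)\le2r\) for at
least \(N+1\) indices \(j\). Every index that is not far has this property.
Conversely, any \(N+1\) indices include one that is not far. The returned
point is therefore within \(3r\) of \(x^\star\). The stage costs
\(O(sr^{-3}\log^2(1/\eta))\) queries.

Begin with \((c,s)=(x_0,R)\) and repeat with the new center and radius \(3r\)
until the radius is at most \(\rho\). In each stage
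\(\log(1/\eta)=O(\mathcal L)\), because \(R\le2M/\mu\). Only the first stage
can have \(r=1/(4\Lambda)\), in which case it costs
\(O(\Lambda^3R\mathcal L^2)\). Every other stage halves the radius and costs
\(O(s^{-2}\mathcal L^2)\). These costs sum to \(O(\rho^{-2}\mathcal L^2)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
Multiply all distances by \(\kappa\). Case (A) holds, and \(R,\rho,M,\mu\)
become \(\kappa R\), \(\kappa\rho\), \(M/\kappa\), \(\mu/\kappa^2\). Apply
Proposition~\ref{prop:loc}.
\end{proof}

\section{Upper bounds at every order}
\label{sec:upper}

Each upper bound localizes to a radius \(\rho\) below the curvature scale and
then runs a method from Fact~\ref{fact:local}. The radius is chosen to
balance the two costs.

\subsection{Derivative estimates on hyperbolic space}

Let \(\Hyp^n\) have curvature \(-1\). Given a base point \(o\), use
hyperboloid coordinates \((\xi_0,\xi)\in\R\times\R^n\), where
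\(\xi_0=\cosh d(\cdot,o)\) and \(\xi_0^2-\norm\xi^2=1\). The Klein map
\(K=\xi/\xi_0\) sends \(\Hyp^n\) onto the open unit ball.

\begin{lemma}[Coordinate derivatives]
\label{lem:coordinates}
For \(j\ge1\) and every unit vector \(e\in\R^n\),
\[
 \norm{\nabla^j\log\xi_0}\le C_j,\qquad
 \norm{\nabla^j\inner Ke}\le C_j,\qquad
 \norm{\nabla^jd(\cdot,o)^2}\le C_j\bigl(1+d(\cdot,o)\bigr).
\]
\end{lemma}

\begin{proof}
Let \(\ell\) be \(\xi_0\) or \(\inner\xi e\). Its Hessian is \(\ell\) times
the metric, and both \(|\ell|\) and \(\norm{\grad\ell}\) are at most
\(\xi_0\). Hence \(\norm{\nabla^i\ell}\le\xi_0\) for all \(i\ge0\). By the
chain rule, the first two derivatives in the statement are sums of \(O_j(1)\)
tensor products of factors \(\nabla^i\ell/\xi_0\). For the third, write
\(d(\cdot,o)^2=\varphi(\log\xi_0)\), where
\(\varphi(t)=\operatorname{arcosh}^2(\exp t)\). This function is smooth on
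\([0,\infty)\), and \(|\varphi^{(i)}(t)|\le C_i(1+t)\) for \(i\ge1\).
\end{proof}

The case \(p=1\) of the next lemma is \citet[Proposition~51]{CB2023}, where
the proof is attributed to Petrunin.

\begin{lemma}[Smoothness bounds the gradient]
\label{lem:gradient}
Let \(n\ge2\) and \(p\ge1\). If \(\nabla^pf\) is \(L_p\)-Lipschitz on
\(\B(z,1)\subset\Hyp^n\), then \(\norm{\grad f(z)}\le C_pL_p\).
\end{lemma}

\begin{proof}
By restricting to a totally geodesic plane, we may assume \(n=2\). Let
\(\mathcal V\) be the space of functions on the open unit disc about \(z\)
with \(\nabla^{p+1}f=0\). It is finite-dimensional, since its elements are
determined by their \(p\)-jets at \(z\). The Killing fields preserve
\(\mathcal V\) and make it an \(\mathfrak{sl}_2(\R)\)-module. The Casimir
element acts as a multiple of the Laplacian, which is nilpotent on
\(\mathcal V\) because its \(j\)-th power is a trace of \(\nabla^{2j}\). On a
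nontrivial finite-dimensional irreducible module, the Casimir element is a
nonzero scalar. By complete reducibility, \(\mathcal V\) is a trivial module,
so it consists of the constants.

If the lemma failed, there would be functions \(f_j\) vanishing at \(z\),
with \(p\)-jets of norm one there, such that the Lipschitz constants of
\(\nabla^pf_j\) tend to zero. By Arzel\`a--Ascoli, a subsequence would
converge in \(C^p\) to a nonconstant element of \(\mathcal V\).
\end{proof}

\subsection{Proofs of the upper bounds}

We first remove the need for strong convexity. Let \(f\) be admissible, with
a minimizer in \(\B(x_0,R)\). We may assume \(\eps\le MR\), since otherwise
\(x_0\) is a solution. The function \(f+\eps\,d(\cdot,x_0)^2/(4R^2)\) is
admissible and \(\eps/(2R^2)\)-strongly \(g\)-convex. Comparing its values at
its minimizer \(x_\eps\) and at \(x^\star\) shows that
\(x_\eps\in\B(x_0,R)\) and \(f(x_\eps)\le f^\star+\eps/4\). The
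strong-convexity parameter enters Proposition~\ref{prop:loc} only through a
logarithm. Thus \(\widetilde O(\Lambda^3R+\rho^{-2})\) queries produce a
point \(c\) with
\begin{equation}
\label{eq:center}
 d(c,x_\eps)\le\rho,\qquad f(x_\eps)\le f^\star+\eps/4 .
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:pinched} and~\ref{thm:location}]
For \(p=0\), take \(\rho=\min\{R,1/(4\Lambda),\sqrt{\eps/M}\}\) in
\eqref{eq:center}. Fact~\ref{fact:local}(a) minimizes \(f\) over
\(\B(c,\rho)\) to accuracy \(\eps/2\) with
\(O(1+M^2\rho^2/\eps^2)=O(1+M/\eps)\) queries. The total is
\[
 \widetilde O\bigl(\Lambda^3R+\Lambda^2+R^{-2}+M/\eps\bigr).
\]
With \(\kappa=1\) and \(R\ge1\), this is Theorem~\ref{thm:pinched}(i).

For Theorem~\ref{thm:location}, projection onto \(\B(x_0,R)\) increases no
distance to the data, so this ball contains a minimizer. Divide all distances
by \(20R\). Case (B) then holds with radius \(1/20\), Lipschitz constant
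\(20L_0R\) and \(\Lambda=\max\{1,20\kappa R\}\). The same display gives the
claim.

For Theorem~\ref{thm:pinched}(ii), set \(\kappa=1\) and apply
Proposition~\ref{prop:loc} to \(f\) itself, with
\(\rho=(1+\Qb)^{-1/(4p)}/(4\Lambda)\). The resulting center \(c\) has
\(\B(c,10\rho)\) in the interior of \(U\). By Fact~\ref{fact:local}(b), the
total cost is
\begin{equation}
\label{eq:balance}
 \widetilde O_p\Bigl(\Lambda^3R+\rho^{-2}
 +(\Qb\rho^{p-1})^{2/(3p+1)}\Bigr)
 =\widetilde O_{p,\Lambda}\bigl(R+\Qb^{\,1/(2p)}\bigr).
\end{equation}
This completes both proofs.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:tight}]
Set \(\kappa=\Lambda=1\). The case \(p=0\) is Theorem~\ref{thm:pinched}(i),
so let \(p\ge1\). Lemma~\ref{lem:gradient} allows \(M=C_pL_p\). Part (ii)
follows from \eqref{eq:balance}, which also holds for \(p=1\) by
Fact~\ref{fact:local}(c).

For part (i), take \(\rho=\frac14(1+E_p)^{-1/(4p+2)}\) in \eqref{eq:center}
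and put
\[
 F=f+\frac{\mu'}2d(\cdot,c)^2,\qquad\mu'=\frac{\eps}{2\rho^2}.
\]
Then \(\min F\le F(x_\eps)\le f^\star+\eps/2\). Hence the minimizer of \(F\)
lies within \(2\rho\) of \(c\), and an \(\eps/2\)-solution for \(F\) is an
\(\eps\)-solution for \(f\). By Lemma~\ref{lem:coordinates}, \(\nabla^pF\) is
\((L_p+C_p\mu')\)-Lipschitz on \(\B(c,20\rho)\subset U\). The condition
parameter of \(F\) at radius \(2\rho\) is thus \(O_p(1+E_p\rho^{p+1})\). By
Fact~\ref{fact:local}(b) and (c), the total cost is
\[
 \widetilde O_p\Bigl(R+\rho^{-2}+(E_p\rho^{p+1})^{2/(3p+1)}\Bigr)
 =\widetilde O_p\bigl(R+E_p^{1/(2p+1)}\bigr).\qedhere
\]
\end{proof}

\section{Lower bounds on hyperbolic space}
\label{sec:lower}

This section proves the lower bounds in Theorem~\ref{thm:tight}. Lower bounds
for the \(g\)-convex class do not pass to a subclass, so we give an
\(m\)-convex hard family for each of the two terms. Throughout, \(\kappa=1\),
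\(R\ge1\), and the base point of the coordinates is \(x_0\). All hard
instances are smooth, so for \(p=0\) the oracle returns the gradient.

\subsection{The radius term}

We follow the packing argument of \citet{HM2021} and \citet{CB2022}, which
\citet{Han2026} extended to order \(p\). Perturbation by bump functions need
not preserve \(m\)-convexity. We perturb the candidates by mixing them with
one another.

\begin{proposition}[Resisting oracle by mixing]
\label{prop:far}
Let \(n\ge2\). For a probability measure \(\nu\), put
\(F_\nu=\frac12\int d(\cdot,a)^2\,d\nu(a)\). For every deterministic method
making at most \(c_pR/\log(2+R)\) queries of order \(p\), there is a finitely
supported \(\nu\) on \(\B(x_0,R)\) such that the output is at distance at
least \(R/4\) from the minimizer of \(F_\nu\).
\end{proposition}

\begin{proof}
We may assume \(p\ge1\). Consider the totally geodesic plane on which only
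the coordinates \(\xi_0,\xi_1,\xi_2\) are nonzero. Place
\(N=\lceil\exp(R/2)\rceil\) equally spaced points \(a_1,\dots,a_N\) on its
circle of radius \(R\) about \(x_0\). For \(i\ne j\),
\[
 \sinh\frac{d(a_i,a_j)}2\ge\sinh R\,\sin\frac\pi N
 \ge\frac{2\sinh R}N\ge\sinh\frac R2 ,
\]
so the points are \(R\)-separated.

For \(\nu\) supported on these points, \(F_\nu\) is a smooth function of
\(\xi_0,\xi_1,\xi_2\) and is linear in \(\nu\). Indeed,
\(\cosh d(\cdot,a_j)\) is linear in these three coordinates, and
\(\operatorname{arcosh}^2\) extends smoothly across \(1\). A query is
therefore answered by \(\binom{p+3}3\) linear functionals of \(\nu\). It
suffices to defeat \(k\ge1\) adaptively chosen linear functionals whenever
\((8k)^k<N\).

Put \(\lambda=1/(8k)\). We maintain a set \(A\) of active indices and, for
each \(j\in A\), a probability measure \(\nu_j\) consistent with all replies
so far. Initially every index is active and \(\nu_j\) is the point mass at
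\(a_j\). Given the next functional \(\ell\), let \(I\) be the convex hull of
the numbers \(\ell(\nu_j)\), \(j\in A\). The intervals
\[
 I_j=(1-\lambda)\ell(\nu_j)+\lambda I\subseteq I
\]
have length \(\lambda|I|\). Some \(t\in I\) thus lies in at least
\(\lambda|A|\) of them, and this is also true if \(I\) is a point. Reply
\(t\) and keep those indices. For each of them there is a convex combination
\(\nu'\) of the current measures with
\(\ell((1-\lambda)\nu_j+\lambda\nu')=t\). Replace \(\nu_j\) by this mixture.
By linearity it agrees with all earlier replies.

After \(k\) rounds, \(|A|\ge N\lambda^k>1\). Each surviving \(\nu_j\) gives
mass at least \((1-\lambda)^k\ge7/8\) to \(a_j\). Hence
\(\norm{\grad F_{\nu_j}(a_j)}\le R/4\). Since \(F_{\nu_j}\) is \(1\)-strongly
\(g\)-convex, its minimizer is within \(R/4\) of \(a_j\). Two survivors have
minimizers at least \(R/2\) apart, and the method returns the same point on
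both.
\end{proof}

\subsection{The accuracy term}

The second family is a smoothed version of the maximum construction of
\citet{NY1983}, built from distance functions.

\begin{proposition}[Local hard family]
\label{prop:near}
Let \(N\ge1\), \(n\ge2N\) and \(\lambda\in\{0,1\}\). For every deterministic
method making fewer than \(N\) queries of order \(p\), there is a smooth,
\(1\)-Lipschitz, \(m\)-convex function \(h\) with
\(\norm{\nabla^{p+1}h}\le C_pN^{2p}\) and the following property. The
function \(f=h+\frac\lambda2d(\cdot,x_0)^2\) attains its minimum in
\(\B(x_0,1)\), and the output of the method on \(f\) has gap at least
\(1/(120N)\).
\end{proposition}

\begin{proof}
Put \(\delta=1/(200N^2)\). Fix a probability density of the form \(\chi^2\),
with \(\chi\in C_c^\infty(-1,1)\), and rescale it to a density \(\varrho\)
supported within \(\delta/(4p+4)\) of zero. Its Fisher information is
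\(C_p\delta^{-2}\). Let \(\zeta\in\R^N\) be the sum of \(p+1\) independent
vectors, each with independent coordinates of density \(\varrho\). Then
\(|\zeta_i|\le\delta/4\). For orthonormal \(e_1,\dots,e_N\in\R^n\), define
\[
 h=\mathbb E\max_{1\le i\le N}
 \log\bigl((3-i\delta+\zeta_i)\xi_0+\inner\xi{e_i}\bigr).
\]

For \(\alpha>1\), the function \(\log(\alpha\xi_0+\inner\xi{e_i})\) differs
by a constant from \(\log\cosh d(\cdot,a)\), where
\(a=(\alpha,-e_i)/\sqrt{\alpha^2-1}\). It is \(1\)-Lipschitz and satisfies
\eqref{eq:support} with a point mass of weight at most one. Averaging these
supports over \(\zeta\), with the least maximizing index, shows that \(h\) is
\(m\)-convex. It is also \(1\)-Lipschitz.

To bound the derivatives, write \(h=\log\xi_0+\Psi((\inner K{e_i})_i)\),
where
\[
 \Psi(t)=\mathbb E\log\Bigl(3+\max_i(t_i-i\delta+\zeta_i)\Bigr).
\]
Near the unit ball, \(\Psi\) is a \(1\)-Lipschitz function convolved \(p+1\)
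times with \(\varrho^{\otimes N}\). The derivative of
\(\varrho^{\otimes N}\) in a unit direction \(v\) has \(L^1\) norm
\(\mathbb E|\sum_iv_i(\log\varrho)'(Z_i)|\), where the \(Z_i\) are
independent with density \(\varrho\). The summands are centered, so this is
at most \(C_p/\delta\). Place one derivative on the Lipschitz function and
each further derivative on a different kernel. This gives
\(\norm{D^j\Psi}\le C_p\delta^{1-j}\) for \(1\le j\le p+1\). The chain rule
and Lemma~\ref{lem:coordinates} then give
\(\norm{\nabla^{p+1}h}\le C_p\delta^{-p}\).

We choose the frame adaptively. Pad the run to \(N-1\) queries
\(z_1,\dots,z_{N-1}\), and let \(z_N\) be the output. When \(z_k\) is
announced, choose \(e_k\) orthogonal to \(e_1,\dots,e_{k-1}\) and to
\(\xi(z_1),\dots,\xi(z_k)\). This is possible because \(n\ge2N\). Then
\(\inner{K(z_k)}{e_i}=0\) for all \(i\ge k\). Near \(z_k\), term \(k\)
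exceeds every later term for every \(\zeta\). The reply at \(z_k\) thus
depends only on \(e_1,\dots,e_k\), so the construction is consistent.
Moreover,
\[
 f(z_N)\ge\log\bigl(3-(N+1)\delta\bigr)\ge\log3-\frac1{200N}.
\]
At the point with \(K=-\frac1{12N}\sum_ie_i\), both \(\log\xi_0\) and
\(\frac12d(\cdot,x_0)^2\) are at most \(\norm K^2=1/(144N)\). Hence
\[
 f^\star\le\frac1{72N}+\log\Bigl(3-\frac1{12N}\Bigr)\le\log3-\frac1{72N}.
\]
This proves the bound on the gap. Finally, \(f\ge\log(1.99\,\xi_0)\)
everywhere. A minimizer therefore exists and has
\(\xi_0\le3/1.99<\cosh1\).
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:tight}]
The functions \(F_\nu\) are location objectives with minimizers in
\(\B(x_0,R)\). They are \(1\)-strongly \(g\)-convex, and
Lemma~\ref{lem:coordinates} gives \(\norm{\nabla^{p+1}F_\nu}\le C_pR\) on
\(U\). Multiply them by \(L_p/(C_pR)\) in part (i) and by \(\mu\) in part
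(ii). They then belong to the class. By Proposition~\ref{prop:far} and
\eqref{eq:growth}, a method with at most \(c_pR/\log(2+R)\) queries leaves a
gap of at least \(c_pL_pR\) in part (i) and \(\mu R^2/32\) in part (ii). Both
exceed \(\eps\).

For the second term in part (i), use Proposition~\ref{prop:near} with
\(\lambda=0\) and multiply \(h\) by \(L_p/(C_pN^{2p})\). The gap is at least
\(c_pL_pN^{-(2p+1)}\). It exceeds \(\eps\) for
\(N=\lfloor c_p'E_p^{1/(2p+1)}\rfloor\), with \(c_p'\) small enough.

In part (ii), take \(\lambda=1\) and multiply \(f\) by \(\mu\). Its
smoothness constant on \(U\) is at most \(C_p\mu(N^{2p}+R)\), which is at
most \(L_p\) for \(N=\lfloor c_p'\Qb^{\,1/(2p)}\rfloor\). The gap is at least
\(\mu/(120N)>\eps\). In both parts the hypotheses ensure \(N\ge1\). The
larger of the two lower bounds is at least half of their sum.
\end{proof}

\section{Discussion}
\label{sec:discussion}

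Horoball localization gives two benefits at once. It makes the cost of the
radius logarithmic, and it separates that cost from the conditioning of the
objective. The results above show that these benefits behave differently
under addition. The first is lost already for averages of squared distances.
The second holds on the entire class generated by sums and maxima. On
hyperbolic space, the radius thus contributes an additive
\(O(\log\kappa R)\) for \(h\)-convex functions, an additive
\(\widetilde\Theta(\kappa R)\) for \(m\)-convex functions, and a factor
\(\kappa R\) on top of the Euclidean cost for Lipschitz \(g\)-convex
functions.

The reason is that cancellation among Busemann functions creates convexity.
Their gradients can cancel, but their Hessians add. Under strictly negative
curvature, each is strongly convex in all directions except one. The form
\(q\) in \eqref{eq:quad} accordingly has at most one eigenvalue below half
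the mass of \(\pi\). The expansion phase can be read as a power iteration for
this direction. The area inequality makes it valid even though \(\pi\) is
hidden and may change discontinuously between queries.

Several problems are not settled here. On manifolds with flats,
Theorem~\ref{thm:location} covers only location objectives with bounded data.
We do not know whether curvature enters additively for all \(m\)-convex
functions on the positive definite matrices. We do not claim that the cubic
factors in Theorems~\ref{thm:loc} and~\ref{thm:location} are optimal, and the
exact logarithmic factors are open. The lower bounds concern deterministic
methods. Finally, the localization and the Lipschitz method are explicit,
but for \(p\ge2\) the last phase inherits the uncharged subproblems of
\citet{Han2026}.

\begin{thebibliography}{99}
\small

\bibitem[Agarwal and Hazan(2018)]{AH2018}
N.~Agarwal and E.~Hazan. Lower bounds for higher-order convex optimization.
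In \emph{COLT}, 2018.

\bibitem[Arjevani et~al.(2019)]{ASS2019}
Y.~Arjevani, O.~Shamir, and R.~Shiff. Oracle complexity of second-order
methods for smooth convex optimization. \emph{Mathematical Programming}, 178,
2019.

\bibitem[Besson et~al.(1995)]{BCG1995}
G.~Besson, G.~Courtois, and S.~Gallot. Entropies et rigidit\'es des espaces
localement sym\'etriques de courbure strictement n\'egative. \emph{Geometric
and Functional Analysis}, 5, 1995.

\bibitem[Bridson and Haefliger(1999)]{BH1999}
M.~R. Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive
Curvature}. Springer, 1999.

\bibitem[Carmon et~al.(2020)]{Carmon2020}
Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and
K.~Tian. Acceleration with a ball optimization oracle. In \emph{NeurIPS},
2020.

\bibitem[Clarke(1983)]{Clarke1983}
F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem[Cohen et~al.(2016)]{Cohen2016}
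M.~B. Cohen, Y.~T. Lee, G.~Miller, J.~Pachocki, and A.~Sidford. Geometric
median in nearly linear time. In \emph{STOC}, 2016.

\bibitem[Criscitiello(2026)]{Criscitiello2026}
C.~Criscitiello. Tight lower bounds for Lipschitz geodesically convex
optimization on hyperbolic space. arXiv:2610.26815, 2026.

\bibitem[Criscitiello and Boumal(2022)]{CB2022}
C.~Criscitiello and N.~Boumal. Negative curvature obstructs acceleration for
strongly geodesically convex optimization, even with exact first-order
oracles. In \emph{COLT}, 2022.

\bibitem[Criscitiello and Boumal(2023)]{CB2023}
C.~Criscitiello and N.~Boumal. Curvature and complexity: Better lower bounds
for geodesically convex optimization. In \emph{COLT}, 2023. arXiv:2306.02959.

\bibitem[Criscitiello and Kim(2025)]{CK2025}
C.~Criscitiello and J.~Kim. Horospherically convex optimization on Hadamard
manifolds, Part~I: Analysis and algorithms. arXiv:2505.16970, 2025.

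\bibitem[Goffin(1977)]{Goffin1977}
J.-L. Goffin. On convergence rates of subgradient optimization methods.
\emph{Mathematical Programming}, 13, 1977.

\bibitem[Goodwin et~al.(2024)]{Goodwin2024}
A.~Goodwin, A.~S. Lewis, G.~L\'opez-Acedo, and A.~Nicolae. A subgradient
splitting algorithm for optimization on nonpositively curved metric spaces.
arXiv preprint, 2024.

\bibitem[Guzm\'an and Nemirovski(2015)]{GN2015}
C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale
smooth convex optimization. \emph{Journal of Complexity}, 31, 2015.

\bibitem[Hamilton and Moitra(2021)]{HM2021}
L.~Hamilton and A.~Moitra. No-go theorem for acceleration in the hyperbolic
plane. arXiv:2101.05657, 2021.

\bibitem[Han(2026)]{Han2026}
A.~Han. The blessing and curse of curvature in higher-order optimization:
Horospherical versus geodesic convexity. arXiv:2608.06719, 2026.

\bibitem[Hirai(2026)]{Hirai2026}
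H.~Hirai. Horospherically convex optimization for fractional subspace packing
and its applications. arXiv:2608.13972, 2026.

\bibitem[Kornowski and Shamir(2020)]{KS2020}
G.~Kornowski and O.~Shamir. High-order oracle complexity of smooth and
strongly convex optimization. arXiv preprint, 2020.

\bibitem[Lewis et~al.(2024)]{Lewis2024}
A.~S. Lewis, G.~L\'opez-Acedo, and A.~Nicolae. Horoballs and the subgradient
method. arXiv preprint, 2024.

\bibitem[Mart\'inez-Rubio and Pokutta(2023)]{MRP2023}
D.~Mart\'inez-Rubio and S.~Pokutta. Accelerated Riemannian optimization:
Handling constraints with a prox to bound geometric penalties. In
\emph{COLT}, 2023. arXiv:2211.14645.

\bibitem[Nemirovski and Yudin(1983)]{NY1983}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in
Optimization}. Wiley, 1983.

\bibitem[Wu et~al.(2026)]{Wu2026}
W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin.
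Geodesically convex optimization in hyperbolic space: Matching lower bounds.
arXiv:2610.12184, 2026.

\bibitem[Zhang and Sra(2016)]{ZhangSra2016}
H.~Zhang and S.~Sra. First-order methods for geodesically convex
optimization. In \emph{COLT}, 2016.

\end{thebibliography}

\appendix

\section{Bounded-curvature methods}
\label{app:local}

Section~\ref{sec:upper} uses three known results. We state them for balls on
which their curvature factors are bounded by absolute constants.
Theorem~\ref{thm:loc} and the lower bounds do not depend on them.

\begin{fact}
\label{fact:local}
Let \(\Man\) be a Hadamard manifold with \(\Sec_\Man\ge-\Lambda^2\), let
\(c\in\Man\), and let \(0<\rho\le1/\Lambda\).
\begin{enumerate}
\item[(a)] \citep{ZhangSra2016} If \(F\) is \(g\)-convex and \(M\)-Lipschitz
near \(\B(c,\rho)\), the projected subgradient method minimizes \(F\) over
this ball to accuracy \(\eps\) with \(O(1+M^2\rho^2/\eps^2)\) queries.
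\item[(b)] \citep[Theorem~3.4]{Han2026} Let \(p\ge2\). Suppose that \(F\) is
\(\mu\)-strongly \(g\)-convex near \(\B(c,10\rho)\), that \(\nabla^pF\) is
\(L_p\)-Lipschitz there, and that the minimizer lies in \(\B(c,\rho)\). A
deterministic method finds an \(\eps\)-solution with
\[
 \widetilde O_p\Bigl(1+(L_p\rho^{p-1}/\mu)^{2/(3p+1)}
 +\log\log(e^e+\mu\rho^2/\eps)\Bigr)
\]
queries of order \(p\), all in \(\B(c,10\rho)\).
\item[(c)] \citep[Theorem~6]{MRP2023} Suppose that \(\Man\) is locally
symmetric and that the hypotheses of (b) hold with \(p=1\). Then
\(\widetilde O\bigl(\sqrt{L_1/\mu}\,\log(2+L_1\rho^2/\eps)\bigr)\) gradient
queries suffice.
\end{enumerate}
\end{fact}

\section{Related work}
\label{app:related}

\paragraph{Euclidean oracle complexity.}
The optimal dimension-free rate for Lipschitz convex functions is due to
\citet{NY1983}. The exponent \(2/(3p+1)\) cannot be improved for convex
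objectives \citep{ASS2019} or strongly convex objectives \citep{KS2020} with
Lipschitz \(p\)-th derivative. Proposition~\ref{prop:near} uses local
smoothing of a maximum, an approach developed by \citet{GN2015} and carried
to higher order by \citet{AH2018}.

\paragraph{Geodesically convex optimization.}
The obstruction of order \(\kappa R\) was found by \citet{HM2021} for noisy
oracles and by \citet{CB2022} for exact ones. \citet{CB2023} proved additive
lower bounds, including \(\widetilde\Omega(\kappa R+\sqrt{L_1/\mu})\), and
conjectured that the true dependence is multiplicative.
\citet{Criscitiello2026} and \citet{Wu2026} confirmed this in the Lipschitz
case. Theorem~\ref{thm:tight}(ii) with \(p=1\) shows that the additive
expression is the correct one for \(m\)-convex objectives.

\paragraph{Horospheres and sums.}
\citet{Lewis2024} introduced supporting horoballs into the analysis of the
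subgradient method. Sums of \(h\)-convex functions are minimized through
their individual summands by \citet{Goodwin2024} and \citet{CK2025}, and
\citet{Hirai2026} applies this framework to subspace packing. Those
guarantees need no curvature bound and apply in spaces that our theorems do
not cover. They use a stronger oracle, to which the lower bounds of
Section~\ref{sec:lower} do not apply.

\paragraph{Origins of the techniques.}
The Hessian of an average of Busemann functions, which on hyperbolic space is
the form \(q\) in \eqref{eq:quad}, is central to the barycenter method of
\citet{BCG1995}. \citet{Cohen2016} exploit a single nearly flat Hessian
direction to compute Euclidean geometric medians, and find it by a power
method applied to the explicit data. Our probe has access to neither the data
nor a Hessian. Its geometrically decreasing steps are in the style of
\citet{Goffin1977}. Repeated descent in balls of fixed radius appears in
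\citet{Carmon2020} and \citet{MRP2023}. The majority rule that ends each
stage goes back to \citet{NY1983}.

\end{document}
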